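# The Price of Few Restarts in Multi-Device Computational Offloading with Unknown Task Processing Times

Claude

*Autonomous unpublished manuscript*

**Abstract**—A scheduler that does not know task processing times can try a task locally, cancel it, and restart it elsewhere. Champati and Liang used one or two restarts per task to obtain $O(\sqrt m)$ competitive ratios for the makespan plus the offloading cost of a device with $m$ processors. We ask how far any deterministic algorithm with few restarts can go. We let $D$ devices share the cloud, where each task must run on its own device or on a remote processor of relative speed $1/\rho$. Let $\nu=\min\{D,1/\rho\}$. For every fixed $k\ge1$, we show that the optimal deterministic competitive ratio with at most $k$ restarts per task is $\Theta((\log\nu/\log\log\nu)^{1/k})$ as $\nu\to\infty$. The lower bound holds uniformly in $k$, with one processor per device and equal offloading costs. The upper bound is within a factor $O(k)$ of it and does not depend on the number of processors or tasks. In particular, it is constant for a single device, whereas no fixed number of restarts gives a constant ratio for all $D$ and $\rho$. We further show that a constant deterministic ratio requires $\Omega(\log\log\nu)$ restarts per task, and that $O((\log\log\nu)^2)$ suffice.

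**Index Terms**—Computational offloading, mobile edge computing, semi-online algorithms, task restart, lower bounds

## 1 Introduction

Offloading a task relieves a local processor at a price in energy, bandwidth, or money. Whether the price is worth paying depends on the length of the task, which is often unknown until the task finishes. One remedy is to start the task locally and cancel it if it runs for too long. Cancellations discard work and disturb the application, so a scheduler should use few of them on any one task.

Champati and Liang [1] studied this approach for a device with $m$ identical processors and a remote processor of speed $1/\rho$. Their Greedy-One-Restart (GOR) algorithm cancels a task whose run time exceeds a fixed multiple of its offloading cost. It is $O(\sqrt m)$-competitive for the makespan plus the weighted offloading cost when $\rho$ is sufficiently small or large. Their Greedy-Two-Restart (GTR) algorithm attains the same order for all $\rho$. They did not pursue more than two restarts, and their lower bounds apply only to GOR and to list scheduling. It is therefore natural to ask what a given number of restarts can achieve.

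We answer this question for a system in which $D$ devices share the cloud, as mobile users share an edge server. The model of [1] is the case $D=1$. It turns out that the number of processors does not affect the order of the ratio, but the number of devices does. An unnecessary delay on one device increases the makespan, while unnecessary offloading costs add up over all devices. The scheduler must thus find a suitable cancellation threshold for each device, and its restarts limit how well it can search for one.

Let $\nu=\min\{D,1/\rho\}$, and let $c_k$ be the least integer $c\ge3$ with $c^{c^k}\ge\nu$. For large $\nu$, we have $c_k=\Theta((\log\nu/\log\log\nu)^{1/k})$ uniformly in $k$. Our contributions, all for deterministic algorithms, are as follows:

- We prove that every algorithm with at most $k\ge1$ restarts per task has competitive ratio at least $c_k/100$. This holds even with one processor per device and equal offloading costs.
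- We propose the Adaptive-Threshold Restart (ATR) algorithm, which uses $k$ restarts and has ratio at most $(k+1)(c_k+1)+7$. The two bounds match in order for every fixed $k$. Thus one restart gives $\Theta(\log\nu/\log\log\nu)$, a second restart gives the square root of this, and each further restart again improves the order.
- We show that a constant ratio requires $\Omega(\log\log\nu)$ restarts, and we give a constant-competitive algorithm with $O((\log\log\nu)^2)$ restarts.
- We extend these results, up to constant factors, to dynamic task arrivals.

For $D=1$, ATR has a constant ratio with one restart for all $m$ and $\rho$. Hence the order $\sqrt m$ in [1] can be improved to a constant, and our lower bound shows that this improvement cannot carry over to many devices. We have not optimized any constants.

Section 2 reviews related work, Section 3 gives the model, and Section 4 proves two preliminary lemmas. Section 5 contains the lower bound. Sections 6 and 7 give the algorithms for few and for many restarts. Section 8 treats extensions, and Section 9 concludes.

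## 2 Related Work

### 2.1 Offloading with Unknown Processing Times

The closest work is [1] and its conference version [2]. We take from it the objective and the idea of a cancellation threshold proportional to the offloading cost. The same authors used a single restart to minimize the makespan on a mix of known and unknown processors [3]. Eshraghi and Liang [4] considered uncertain computing requirements with an objective based on average cost and cost variation. To our knowledge, the worst-case trade-off between restarts and competitive ratio in offloading has not been determined before.

### 2.2 Scheduling with Rejection or Restarts

For $D=1$ and $\rho=0$, offloading is multiprocessor scheduling with rejection, which Bartal et al. [5] studied with known processing times. Shmoys, Wein, and Williamson [6] used restarts and doubling to obtain an $O(\log n)$ ratio for $n$ tasks of unknown length on unrelated processors. Their algorithm has no fixed limit on restarts. We borrow their doubling and batching techniques, as well as Graham's list scheduling [7]. For total completion time, trade-offs involving the number of preemptions appear in [8], and kill-and-restart strategies are analyzed in [9].

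### 2.3 Search with Limited or Unreliable Tests

Our lower bound uses the binomial recurrence of the egg-dropping problem [10]. Section 7 adapts the doubling steps of unbounded search [11] to tests that may give misleading answers, in the spirit of [12]. The last step of each round of ATR is the usual rent-or-buy rule [13]. All the properties we need are proved below.

## 3 System Model

### 3.1 Devices, Tasks, and Total Cost

There are $D$ devices and one remote processor. Device $d$ has $m_d\ge1$ identical local processors and a finite set $J_d$ of tasks, all available at time zero. Task $j\in J_d$ takes time $u_j>0$ on a processor of device $d$, or time $\rho u_j$ on the remote processor, where $\rho\ge0$. It cannot run on another device. A processor runs one task at a time, and a task runs on one processor at a time.

Each time task $j$ is started remotely, a weighted offloading cost $a_j>0$ is charged, as in [1, Remark 5]. The *total cost* of a schedule is its makespan plus the sum of these charges. Problem $\mathcal P_{\rm sum}$ is to minimize the total cost. For a set $X$ of tasks, we write $u(X)=\sum_{j\in X}u_j$ and $a(X)=\sum_{j\in X}a_j$, and we call $a(X)$ the cost of $X$.

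### 3.2 Semi-online Algorithms with $k$ Restarts

A central scheduler knows $\rho$, all $m_d$, the sets $J_d$, and all $a_j$. It learns $u_j$ only when task $j$ completes. It may cancel a run, in which case the work done is lost. A *$k$-restart algorithm* cancels each task at most $k$ times. Unfinished tasks are called *pending*.

Let OPT be the optimal offline total cost. An algorithm is $\theta$-competitive if its total cost is at most $\theta\,\mathrm{OPT}$ on every instance. We denote by $\mathrm{CR}_k(D,\rho)$ the infimum of such $\theta$ over deterministic $k$-restart algorithms. Here the instances have $D$ devices, factor $\rho$, and arbitrary $m_d$. Logarithms are to base 2, and $1/0=\infty$.

## 4 Preliminary Analysis

We first determine the order of $c_k$.

**Lemma 1.** *Let $\nu\ge16$, $k\ge1$, and $y=(\log\nu/\log\log\nu)^{1/k}$. Then $y\le c_k\le5y$.*

*Proof.* Put $x=\log\nu\ge4$, so that $y\ge1$. The condition defining $c_k$ is $c^k\log c\ge x$. If $c_k\le x$, it gives $c_k^k\ge x/\log x$. Otherwise $c_k>x\ge y$.

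Conversely, let $c=\lceil4y\rceil\le5y$. Then $c^k\ge4^kx/\log x$, and
$$k\log c\ge2+\log x-\log\log x\ge\tfrac12\log x.$$
Hence $c^k\log c\ge4^kx/(2k)\ge x$. ∎

For the upper bounds, fix an optimal schedule with makespan $T$ and set of offloaded tasks $R$. Let $B=a(R)$ and $B_d=a(R\cap J_d)$. Then $\mathrm{OPT}=T+B$, and
$$u_j\le T\ \ (j\notin R),\qquad u(J_d\setminus R)\le m_dT,\qquad \rho\,u(R)\le T. \tag{1}$$

Both of our algorithms begin with a *warm-up*. Every device performs list scheduling without cancellations, until the first time at which at most $1/\rho$ local processors are busy in total. For $\rho=0$, the warm-up takes no time. The next lemma shows that we may afterwards ignore the remote processing times.

**Lemma 2.** *The warm-up ends by time $3T$. At its end, at most $\nu$ devices have pending tasks, and the pending tasks have total remote processing time at most $2T$.*

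*Proof.* The case $\rho=0$ is immediate. Let $\rho>0$, and consider the list schedules continued to time $3T$.

If device $d$ starts a task after time $2T$, then all its processors are busy during $[0,2T]$. By (1), $u(R\cap J_d)\ge m_dT$. On any other device, a task still running at time $3T$ has $u_j>T$ and belongs to $R$. Each processor busy at time $3T$ thus accounts for at least $T$ of $u(R)\le T/\rho$. So at most $1/\rho$ processors are busy at that time.

At the end of the warm-up, every device with a pending task has a busy processor, so there are at most $\nu$ such devices. If device $d$ has a waiting task, it has $m_d$ busy processors, and $u(J_d\setminus R)\le m_dT$. On the other devices, every pending task is running, and it has length at most $T$ unless it is in $R$. The pending tasks outside $R$ therefore have total length at most $T/\rho$. By (1), so do those in $R$. ∎

If $\nu<1$, the warm-up finishes every task. We assume $\nu\ge1$ when analyzing the later parts of the algorithms.

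## 5 A Lower Bound for $k$ Restarts

### 5.1 Adversary Design Consideration

The adversary watches a group of devices for one time unit, during which it lets none of their undetermined tasks complete. A device that tries many tasks uses up one restart on each. The adversary can then confine the rest of the game to those tasks. A device that tries few tasks has spent a time unit on tasks of small total cost. The adversary can then confine the game to a few such devices, on which the offline schedule can afford to offload everything that was tried. Each step therefore takes from the algorithm either a restart or a time unit that the offline schedule does not need.

### 5.2 Adversary Description

Fix a deterministic $k$-restart algorithm and an integer $L\ge2$. For integers $s,\ell\ge0$, define
$$H(s,\ell)=(16L^2)^{\binom{s+\ell}{s}}.$$
Every $H(s,\ell)$ is a multiple of 16 and is at least 64. For $s,\ell\ge1$, Pascal's rule gives
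$$H(s,\ell)=H(s-1,\ell)\,H(s,\ell-1). \tag{2}$$

Let $N_0=H(k,L)$, and assume $\nu\ge N_0$. The instance uses $N_0$ devices, each with one processor and $N_0$ tasks. Any other devices have no tasks. All tasks have cost $a=1/(16LN_0)$. Let $\varepsilon=1/(3N_0)$.

A task is *open* until the adversary fixes its length, and open tasks never complete. To *close* task $j$ is to set $u_j$ equal to $\varepsilon$ plus the total local processing that $j$ has received so far. An open task is closed at the moment it is started remotely. These choices agree with everything the algorithm has observed, so it behaves in the same way on the final, fixed instance.

The adversary maintains a state $(s,\ell)$ and a *group* of $N$ devices. Between steps, each device in the group has exactly $f$ open tasks, no other task is open, and the following invariants hold:

- **(I1)** Every open task has been cancelled at least $k-s$ times.
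- **(I2)** Both $N$ and $f$ are multiples of $H(s,\ell)$, and $Nfa=H(s,\ell)/(16L)$.

Initially, $(s,\ell)=(k,L)$ and $N=f=N_0$.

While $s,\ell\ge1$, the adversary performs the following *step*. Put
$$H_1=H(s-1,\ell),\qquad H_2=H(s,\ell-1),\qquad g=4f/H_2.$$
The algorithm runs for one time unit. If its charges so far have reached $L$, the adversary closes all open tasks and stops.

Otherwise, consider the devices in the group from which fewer than $g$ tasks were started remotely in this step. Such a device is *hasty* if at least $2g$ distinct tasks on it were cancelled while open in this step, and *patient* otherwise.

**Case 1: At least $N/4$ devices are hasty.** Keep $N/4$ of them. On each, keep $g$ open tasks that were cancelled in this step. Close all other open tasks, and move to state $(s-1,\ell)$.

**Case 2: Fewer than $N/4$ devices are hasty.** Keep $2N/H_1$ patient devices. On each, *mark* the tasks that were run locally in this step while open, and keep $f/2$ unmarked open tasks. Close all other open tasks, and move to state $(s,\ell-1)$.

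If $\ell$ reaches 0, the adversary closes all open tasks and stops.

If $s$ reaches 0, the adversary waits, and it continues to close tasks that are started remotely. As soon as some open task $j^*$ is running locally, it sets $u_{j^*}$ equal to $L$ plus the processing that $j^*$ has received, and it closes all other open tasks. If the time is $L$ or later and this has not happened, it closes all open tasks.

### 5.3 Competitive Ratio Analysis

**Lemma 3.** *Every step can be carried out, preserves (I1) and (I2), and retains at most a quarter of the group. The tasks marked in one step have total cost at most $1/L$.*

*Proof.* By (I2) and (2), $g$ is an integer, and
$$Nga=\frac{H_1}{4L}\ge4L. \tag{3}$$
If the adversary has not stopped, the charges are below $L$. Then fewer than $L/(ga)\le N/4$ devices had $g$ or more tasks started remotely. Hence at least $3N/4$ devices are hasty or patient.

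**Case 1.** On a hasty device, at least $2g-g=g$ of the cancelled tasks are still open. Each has gained a cancellation, so (I1) holds. Both $N/4$ and $g$ are multiples of $H_1$. By (3), $(N/4)ga=H_1/(16L)$, which gives (I2).

**Case 2.** At least $N/2$ devices are patient, and $2N/H_1\le N/4$. An open task that runs locally is either cancelled while open or still running at the end of the step. A patient device therefore has at most $2g$ marked tasks. It has at least $f-3g\ge f/2$ unmarked open tasks, because $H_2\ge24$.

Invariant (I1) is unaffected. Both $2N/H_1$ and $f/2$ are multiples of $H_2$, and
$$\frac{2N}{H_1}\cdot\frac f2\cdot a=\frac{H_2}{16L},$$
which gives (I2). Finally, by (3), the marked tasks cost at most $(2N/H_1)\cdot2g\cdot a=1/L$. ∎

**Lemma 4.** *The total cost of the algorithm is at least $L$.*

*Proof.* This is clear if the adversary stops because of the charges. If $\ell$ reaches 0, then at least $L$ time units have passed and some task is still pending.

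Suppose that $s$ reaches 0. By (I1), no open task can be cancelled again. By (I2), the open tasks have total cost $H(0,\ell)/(16L)=L$. If a task $j^*$ is chosen, it runs locally for at least $L$ more time units. Otherwise, either all open tasks are started remotely, at a charge of $L$, or one is still pending at time $L$. ∎

**Lemma 5.** *The instance has $\mathrm{OPT}\le k+3$.*

*Proof.* Offload the marked tasks and $j^*$, if it exists, and run all other tasks locally. Case 2 occurs at most $L$ times, so by Lemma 3 the charges are at most $1+a\le2$.

Apart from the terms $\varepsilon$ and the extra $L$ in $u_{j^*}$, the length of a task is the local processing it received while open. All of this processing takes place during steps. In each step, a device in the group supplies at most one unit of it.

Consider the steps in which a given device is in the group. It is kept in all of them, except possibly the last. When it is kept in Case 2, its processing of open tasks goes to marked tasks. Case 1 occurs at most $k-1$ times before its last step, because $s\ge1$ at the start of every step. Counting the last step as well, its local load in our schedule is at most $k+N_0\varepsilon=k+1/3$.

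The group sizes over all steps sum to at most $4N_0/3$. The remote load is therefore at most
$$\rho\left(\tfrac43N_0+N_0^2\varepsilon+L\right)\le2\rho N_0\le2,$$
where we used $L\le N_0/3$ and $N_0\le1/\rho$. The makespan is at most $k+1$, and the lemma follows. ∎

We can now state the lower bound.

**Theorem 1.** *For all $k\ge1$, $D\ge1$, and $\rho\ge0$, we have $\mathrm{CR}_k(D,\rho)\ge c_k/100$. This holds even on instances with one processor per device and equal offloading costs.*

*Proof.* Every ratio is at least 1, so assume $c_k>100$. Put $b=c_k-1$. By the minimality of $c_k$, we have $b^{b^k}<\nu$. Choose $L=\lfloor bk/16\rfloor$, so that $L\ge bk/20$. Since $b\ge100$,
$$\binom{k+L}{k}\le\left(e\left(1+\frac b{16}\right)\right)^k\le\left(\frac b4\right)^k,\qquad 16L^2\le b^2k^2\le b^{2+2k}\le b^{4^k}.$$
Thus $H(k,L)\le b^{b^k}<\nu$, and the construction applies. By Lemmas 4 and 5, the ratio is at least
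$$\frac L{k+3}\ge\frac L{4k}\ge\frac b{80}\ge\frac{c_k}{100}.\qquad∎$$

*Remark 1:* The adversary makes every task longer than the sum of its earlier local runs. Theorem 1 therefore also holds if an interrupted task may resume where it stopped, provided that it is interrupted at most $k$ times.

## 6 The Case of Few Restarts

### 6.1 ATR Design Consideration

Suppose that $\rho=0$ and that a task is cancelled and offloaded after running for $\eta a_j$, where $\eta$ is fixed in advance. A single long task of unit cost forces a ratio of at least $\eta$. One task of unit cost and length $2\eta$ on every device forces a ratio of at least $D/(2\eta)$. This rule thus has ratio at least $\sqrt{D/2}$, a square-root barrier like the one in the analysis of GOR.

ATR instead lowers its thresholds as devices run out of work. When only a few devices remain, they can afford to cancel sooner. ATR works in $k$ rounds, and it uses the costs left pending by one round as the device weights in the next.

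### 6.2 ATR Algorithm Description

A *round* has parameters $c\ge3$ and $q\ge3$, with $c$ an integer. It also takes a weight $p_d>0$ for each device with pending tasks, where $\sum_dp_d=1$.

In a round, every device performs list scheduling on its pending tasks and starts each at most once. A task that is still running from the warm-up continues, and is regarded as started at the beginning of the round. The *age* of a running task is the time since it was started.

A device is *active* while it has a pending task that has not yet been started in this round. All processors of an active device are busy. Let $W$ be the current total weight of the active devices, which never increases. Simultaneous events are handled one at a time.

**Procedure Round$(c,q,p)$**

1. For $i=1,\dots,c$, execute *stage $i$*, which lasts as long as $W\ge q^{-i}$ and may be empty. During this stage, cancel a running task $j$ on an active device $d$ as soon as its age is at least
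$$\theta_{j,i}=\frac{c\,m_d\,a_j}{p_d\,q^i}.$$
2. After stage $c$, start no more tasks. Wait until the time elapsed since the end of stage $c$ is at least the total cost of the tasks still running. Then cancel those tasks.

**Algorithm 1: Adaptive-Threshold Restart (ATR)**

1. Put $c=c_k$, and perform the warm-up.
2. For $r=1,\dots,k$, while tasks remain, execute Round$(c,q_r,p)$ with $q_r=c^{c^{k-r}}$. For $r=1$, use equal weights. For $r\ge2$, let $p_d$ be proportional to the cost of the pending tasks of device $d$.
3. Offload all pending tasks.

A round cancels each task at most once, so ATR is a $k$-restart algorithm.

### 6.3 ATR Competitive Ratio Analysis

We bound the duration of a round first, and then the cost that it leaves pending.

**Lemma 6.** *A round lasts at most $(c+1)\mathrm{OPT}$. The tasks cancelled in it have total cost at most $(q+1)\mathrm{OPT}$.*

*Proof.* Let $\Delta_i$ be the duration of stage $i$. Let $x_{j,i}$ be the processing that task $j$ receives in stage $i$ while its device is active. If $\Delta_i>0$, the devices that are active throughout stage $i$ have total weight at least $q^{-i}$. By (1), each such device $d$ satisfies
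$$m_d\Delta_i\le m_dT+\sum_{j\in R\cap J_d}x_{j,i}.$$
Multiply by $p_d/m_d$, sum over these devices, and use $p_d/m_d=cq^{-i}a_j/\theta_{j,i}$. If $\Delta_i>T$, this gives
$$q^{-i}(\Delta_i-T)\le cq^{-i}\sum_{j\in R}a_j\frac{x_{j,i}}{\theta_{j,i}}.$$
Here and below, only tasks with $x_{j,i}>0$ contribute. In all cases, therefore,
$$\Delta_i\le T+c\sum_{j\in R}a_j\frac{x_{j,i}}{\theta_{j,i}}. \tag{4}$$

For a given task $j$, let $i^*$ be the last stage with $x_{j,i^*}>0$. The cancellation rule gives $\sum_ix_{j,i}\le\theta_{j,i^*}$. The thresholds decrease in $i$, so $\sum_ix_{j,i}/\theta_{j,i}\le1$. Summing (4) over $i$, we obtain $\sum_i\Delta_i\le cT+cB=c\,\mathrm{OPT}$.

After a wait of $\max\{T,B\}$ in step 2, every task still running has $u_j>T$ and belongs to $R$. These tasks cost at most $B$. Hence step 2 lasts at most OPT, and the tasks it cancels cost at most OPT.

It remains to bound the cost of the tasks cancelled during the stages. Those in $R$ cost at most $B$. A task $j\notin R$ cancelled on device $d$ in stage $i$ has $u_j\ge\theta_{j,i}$, that is,
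$$a_j\le\frac{u_j\,p_d\,q^i}{c\,m_d}.$$
By (1), such tasks of device $d$ cost at most $Tp_dq^i/c$. The devices active at the start of stage $i$ have total weight at most $q^{-(i-1)}$. So stage $i$ contributes at most $Tq/c$, and all stages together contribute at most $qT$. The total is at most $\mathrm{OPT}+B+qT\le(q+1)\mathrm{OPT}$. ∎

**Lemma 7.** *Let $F_r$ be the cost of the tasks pending after round $r$. Then $F_r\le(q_r+3)\mathrm{OPT}$. This holds for any integer $c\ge3$ with $c^{c^k}\ge\nu$, and it remains true if additional tasks are completed between rounds.*

*Proof.* A task pending after round $r$ was either cancelled in it or not started in it. Tasks of the second kind belong to devices that were active when stage $c$ ended. These devices have total weight less than $q_r^{-c}$.

In round 1, Lemma 2 shows that every weight is at least $1/\nu\ge q_1^{-c}$. So every task is started, and Lemma 6 gives the claim.

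For $r\ge2$, we have $q_r^c=q_{r-1}$. By the choice of weights and by induction, the tasks not started cost at most
$$\frac{F_{r-1}}{q_{r-1}}\le\frac{q_{r-1}+3}{q_{r-1}}\,\mathrm{OPT}\le2\,\mathrm{OPT}.$$
Adding the bound of Lemma 6 completes the proof. ∎

**Theorem 2.** *For all $k\ge1$, $D\ge1$, and $\rho\ge0$, ATR is $((k+1)(c_k+1)+7)$-competitive. Consequently, for every fixed $k\ge1$, as $\nu\to\infty$,*
$$\mathrm{CR}_k(D,\rho)=\Theta\left(\left(\frac{\log\nu}{\log\log\nu}\right)^{1/k}\right).$$

*Proof.* By Lemma 2, the warm-up and the final remote processing together take at most $5T$. By Lemma 6, the rounds take at most $k(c+1)\mathrm{OPT}$. Since $q_k=c$, Lemma 7 bounds the charges by $(c+3)\mathrm{OPT}$. The sum of these bounds gives the first claim. The second follows from Theorem 1 and Lemma 1. ∎

*Remark 2:* In the model of [1], we have $D=1$ and $c_1=3$. ATR is then 15-competitive with one restart, for every $m$ and $\rho$.

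## 7 The Case of Many Restarts

By Theorem 1, a ratio of at most $\gamma$ requires $(100\gamma)^{(100\gamma)^k}\ge\nu$. For constant $\gamma$, this means $k=\Omega(\log\log\nu)$. ATR does not reach a constant ratio as $k$ grows, because the bound of Lemma 6 is paid in every round. In this section, we add a search procedure that lets it stop early.

Throughout, let
$$\Lambda=\lceil\log\nu\rceil,\qquad K=\lceil\log(2+\log\nu)\rceil.$$
Then $\Lambda+1\le2^K$ and $3^{3^K}\ge\nu$.

### 7.1 The Probing Procedure

Procedure Probe$(G)$ takes a guess $G>0$ for OPT. It is executed independently on every device $d$. Put $\sigma=G/K$. Initially, every pending task is called *short* and has *level* $h_j=-1$.

A *test at level $\ell$* performs list scheduling on the pending short tasks with $h_j<\ell$, starting each at most once. A run of task $j$ has *limit* $2^\ell m_da_j$, and it is cancelled when its age reaches its limit or $\sigma$. A task cancelled at age $\sigma$ becomes *long*. A task cancelled earlier gets level $h_j=\ell$.

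No task is started more than $\sigma$ time units after the test begins, and the test ends when all its runs have ended. The test *succeeds* if all eligible tasks were started, and *fails* otherwise. A test lasts at most $2\sigma$, and a failed test performs at least $m_d\sigma$ work.

**Procedure Probe$(G)$**

1. Put $z=-1$ and $i=0$. Repeat the following $15K$ times. Perform a test at level $z+2^i$. If it succeeds, add $2^i$ to $z$ and then increase $i$ by one. If it fails, replace $i$ by $\max\{i-1,0\}$.
2. Give each long task the limit $b_j=2\sigma$. Whenever a processor is free, start the waiting long task with the smallest $b_j/a_j$. If it reaches its limit, cancel it and double $b_j$. After $10G$ time units, cancel all running tasks and stop.

Probe$(G)$ lasts at most $40G$. It cancels each task at most $15K+\log(10K)+1\le20K$ times.

### 7.2 Analysis of Probing

**Lemma 8.** *Consider a collection of runs on device $d$. Suppose that, for each task $j$, the limits of its runs at least double from one run to the next and are at most $\beta m_da_j$. Suppose also that every run of $j$ except the last reaches its limit. Then the total length of the runs is at most $m_d(3T+2\beta B_d)$, and the runs of each task $j$ have total length at most $3u_j$.*

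*Proof.* The runs of $j$ other than the last have total length at most $2u_j$, and the last has length at most $u_j$. The total is also at most $2\beta m_da_j$. Use the first bound and (1) for $j\notin R$, and use the second for $j\in R$. ∎

**Lemma 9.** *Suppose that $G\ge\mathrm{OPT}$ and that at most $\nu$ devices have pending tasks. Then the tasks pending after Probe$(G)$ cost at most $3G$.*

*Proof.* For each such device, let $\ell_d$ be the largest integer in $[0,\Lambda]$ with $2^{\ell_d}B_d\le G$. Then $2^{-\ell_d}\le2B_d/G+1/\nu$.

Call a pending task $j\in J_d$ *critical* if $j\notin R$ and $u_j\le2^{\ell_d}m_da_j$. By (1), the pending tasks that are not critical cost at most
$$B+T\sum_d2^{-\ell_d}\le B+T\left(\frac{2B}G+1\right)\le3G.$$
It suffices to show that every critical task completes.

**Step 1.** Call a failed test *misleading* if its level is at most $\ell_d$. The levels at which a task is run strictly increase. Lemma 8 with $\beta=2^{\ell_d}$ therefore bounds the work in all tests at levels at most $\ell_d$ by $5m_dG$. Hence there are at most $5K$ misleading tests.

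While $z<\ell_d$, define
$$y=\lfloor\log(\ell_d-z)\rfloor,\qquad \Phi=3y+|i-y|\ge0.$$
Initially, $\Phi\le4K$. A test that leaves $z<\ell_d$ changes $\Phi$ as follows.

- A misleading test increases $\Phi$ by at most one.
- Any other failed test has $2^i>\ell_d-z$, so $i>y$. It decreases $\Phi$ by one.
- A successful test has $i\le y$. If $y$ is unchanged, then $i<y$, and $\Phi$ decreases by one. If $y$ decreases by $\delta\ge1$, then $\Phi$ changes by at most $-3\delta+\delta+1\le-1$.

Thus $z\ge\ell_d$ after at most $4K+2\cdot5K+1\le15K$ tests. Every pending short task has $h_j\ge z$, so at the end of step 1 it satisfies $u_j>2^{\ell_d}m_da_j$. Each critical task has therefore completed or become long.

**Step 2.** Call a run *cheap* if its limit satisfies $b_j\le2^{\ell_d+1}m_da_j$. A pending long task always has $u_j>b_j/2$, so all runs of critical tasks are cheap. Cheap runs have priority over other runs. By Lemma 8, their total length is at most $7m_dG$.

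Consider the first moment in step 2 at which a processor is free and no cheap run is waiting. Until then, all processors execute cheap runs, so this moment occurs within $7G$ time units. Afterwards, a cheap run becomes available only when the preceding run of the same task is cancelled. That cancellation frees a processor, so the new run starts at once. By Lemma 8, every remaining critical task completes within a further $3u_j\le3G$ time units. ∎

### 7.3 A Constant Competitive Ratio

**Algorithm 2: ATR with Probing**

1. Perform the warm-up, and put $G_0=0$.
2. For $r=1,\dots,K$, while tasks remain:
   - Execute round $r$ of ATR with $c=3$ and $k=K$. Let $\tau_r>0$ be its duration.
   - Put $G_r=2G_{r-1}+\tau_r$, and execute Probe$(G_r)$.
   - Leave the loop if the pending tasks cost at most $3G_r$.
3. Offload all pending tasks.

**Theorem 3.** *For all $D\ge1$ and $0\le\rho\le1$, Algorithm 2 is $O(1)$-competitive and cancels each task at most $21K^2$ times. Hence, as $\nu\to\infty$, a constant deterministic ratio requires $\Omega(\log\log\nu)$ restarts per task, and $O((\log\log\nu)^2)$ suffice.*

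*Proof.* Each task is cancelled at most $K(1+20K)\le21K^2$ times.

Let $r$ be the last iteration. The loop was not left in iteration $r-1$, so Lemma 9 gives $G_{r-1}<\mathrm{OPT}$. This also holds for $r=1$. By Lemma 6, $\tau_r\le4\,\mathrm{OPT}$, and so $G_r\le6\,\mathrm{OPT}$. The guesses at least double, so the loop takes at most
$$\sum_{i\le r}(\tau_i+40G_i)\le81G_r\le486\,\mathrm{OPT}.$$

If the loop is left through its cost test, the charges are at most $3G_r\le18\,\mathrm{OPT}$. Otherwise all $K$ rounds were executed, and Lemma 7 bounds the charges by $6\,\mathrm{OPT}$. By Lemma 2, the warm-up and the remote processing add at most $5T$. The ratio is therefore at most 509. The necessity claim was derived from Theorem 1 at the start of this section. ∎

## 8 Extensions

### 8.1 Dynamic Task Arrivals

Suppose that tasks arrive at unknown times and that the makespan is measured from time zero. Theorem 1 still applies. For the upper bounds, we use the batching method of [6], with an added pause that accounts for the charges.

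**Proposition 1.** *A $\theta$-competitive $k$-restart algorithm for tasks available at time zero yields a $(4\theta+2)$-competitive $k$-restart algorithm for dynamic arrivals.*

*Proof.* Whenever no batch is in progress and tasks are waiting, schedule them as a batch using the given algorithm. End the batch with an idle period equal to its charges.

The optimum for a batch, with all its tasks available at once, is at most OPT. Each batch thus lasts at most $\theta\,\mathrm{OPT}$, including its idle period. The last task arrives by time OPT. After that, at most the current batch and one further batch remain. So all batches end by time $(2\theta+1)\mathrm{OPT}$, and this time bounds both the makespan and the total charges. ∎

### 8.2 The Maximum of Delay and Cost

Problem $\mathcal P_{\max}$ of [1] minimizes the maximum of the makespan and the charges. For every schedule, this maximum lies between half the total cost and the total cost. All our bounds therefore hold for $\mathcal P_{\max}$ within a factor of two.

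## 9 Conclusion

We have determined what a fixed number of restarts can achieve when devices with tasks of unknown length share a cloud. With $k$ restarts per task, the optimal deterministic competitive ratio is $\Theta((\log\nu/\log\log\nu)^{1/k})$, where $\nu=\min\{D,1/\rho\}$. One restart gives a constant ratio for a single device, but in general a constant ratio needs a number of restarts that grows with $\nu$.

Two questions remain. When $k$ grows with $\nu$, Theorems 1 and 2 differ by a factor $O(k)$, and the number of restarts needed for a constant ratio lies between $\Omega(\log\log\nu)$ and $O((\log\log\nu)^2)$. Also, our adversary relies on determinism, so randomized algorithms may do better.
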